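# Minimax-Optimal Representative and Diverse Sample Selection via Capped Kernel Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $m$ of $n$ samples can be labelled, the chosen subset should be both representative and diverse. Shao et al. measure this by the $\alpha$-Maximum Mean Discrepancy ($\alpha$-MMD). Under an assumption on its iterates, they prove that their greedy algorithm is within $O(\log m/m)$ of the squared $\alpha$-MMD of the full dataset. We replace this by an assumption-free comparison with the **best subset of size $m$**. We propose Capped Kernel Herding (CKH), which uses $2nT$ kernel evaluations and has expected excess error at most $1/m-1/n+54/T$ for the Gaussian kernel in any dimension. We then prove that, under a low budget, the minimax excess error with $nT$ evaluations has order $1/m+\min\{(1-\alpha)^2,1/T\}$. Improving the term $1/m-1/n$ by any constant factor is NP-hard, for every $\alpha$ and every fixed ratio $m/n$. Finally, we remove the assumption from the original theorem, determine when its logarithm is necessary, and show that the greedy algorithm can stay a constant away from the optimum.

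## 1 Introduction

Semi-supervised learning with few labels is sensitive to which samples are annotated. Shao et al. [1] select them by minimizing $\alpha$-MMD, which measures representativeness at $\alpha=1$ and diversity at $\alpha=0$. Their optimizer is Generalized Kernel Herding without Replacement (GKHR). Its finite-sample guarantee [1, Theorem 5.6] is

$$
\operatorname{MMD}^2_{k,\alpha}(\mathbf X_{\mathcal I_m},\mathbf X_n)\le C_\alpha^2+2K\,\frac{2+\log m}{m+1},\tag{1}
$$

where $K$ bounds the kernel and $C_\alpha^2$ is the value of the criterion on the full dataset.

This guarantee leaves three gaps. (1) It assumes that at step $p$ at least $p+1$ candidates score no more than the average. (2) Its benchmark $C_\alpha^2$ is also reached, up to $O(1/m)$, by random sampling, so it does not certify a gain in diversity. (3) GKHR reads the whole Gram matrix, and it is not known how much of this is needed.

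We close all three. Our algorithm runs herding on fractional selections with weights capped at $1/m$, reads two columns of the Gram matrix per round, and rounds to a subset at the end.

Our contributions are the following.

- We prove an oracle inequality for CKH (Theorem 5.1). With $O(mn)$ operations in total, kernel evaluations included, its expected error is within $O(1/m)$ of that of the best subset.
- We prove matching lower bounds. Theorem 5.2 determines the minimax trade-off between error and kernel evaluations for every $\alpha$. Theorem 5.3 shows that the leading constant is optimal in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
- We prove (1) without its assumption and sharpen it. The worst-case order of its second term is exactly $m^{-1}\log(2+m(1-\alpha)^2)$. We also show that GKHR has no oracle inequality with vanishing error (Theorem 5.4).

## 2 Related Work

**Kernel Herding and Thinning.** Kernel herding [2] is a Frank–Wolfe method [3]. Teymur et al. [4] and Pronzato [5] compare greedy MMD minimization with the best weighted measure on a candidate set, with error $O(\log m/m)$ for equal weights. Their algorithms may repeat points. Kernel thinning [6] and low-rank thinning [7] treat the case $\alpha=1$ and obtain faster rates under smoothness or spectral decay. Our lower bounds concern unrestricted dimension. Section 6 gives a fast oracle rate in fixed dimension.

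**Diversity Maximization.** Minimizing $\alpha$-MMD amounts to maximizing a sum of negative-type distances plus a linear term. The closest algorithms are due to Cevallos, Eisenbrand and Zenklusen, who round a convex relaxation [8] or use local search [9]. For the distance term, local search gives a $(1-5/m)$-approximation in time $O(nm^2\log m)$, and it extends to linear terms. An $O(1/m)$ error in polynomial time is therefore not new in itself. Our contribution is its optimal cost and the lower bounds.

CKH uses the standard Frank–Wolfe step size [10] and the pivotal method of Deville and Tillé [11]. Updating all scores from one randomly chosen low-scoring point is an idea found in the stochastic batch perceptron [12].

**Lower Bounds.** Exact MMD subset selection is NP-hard [13, 14], and gap hardness for discrepancy is known with unspecified constants [15]. Hidden blocks have been used to bound kernel queries in other learning problems [16, 17]. Our reduction borrows two devices: encoding Label Cover as a linear subspace, as in [18], and penalizing the nonlinear part of a long code, as in [19].

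## 3 Problem Setup

Let $\mathbf X_n=\{\mathbf x_1,\dots,\mathbf x_n\}$, $1\le m<n$ and $\alpha\in[0,1]$. Let $k$ be a positive semidefinite kernel with RKHS $\mathcal H$ and Gram matrix $\mathbf K$. We assume that $k(\mathbf x,\mathbf x)=K$ is constant, as it is for the radial kernels required in [1]. The Gaussian kernel is $\exp(-\|\mathbf x-\mathbf y\|^2/\sigma^2)$. Put

$$
\phi_i=k(\cdot,\mathbf x_i),\qquad \mu=\frac1n\sum_i\phi_i,\qquad
\kappa=K-\min_{i,j}\mathbf K_{ij}=\tfrac12\max_{i,j}\|\phi_i-\phi_j\|^2 .
$$

For a nonnegative kernel, $\kappa\le K$. For a probability vector $\mathbf w$, define

$$
r(\mathbf w)=\sum_iw_i\phi_i-\alpha\mu,\qquad F(\mathbf w)=\|r(\mathbf w)\|^2 .
$$

The squared $\alpha$-MMD of $\mathcal I\subset[n]$ is $F(\mathcal I):=F(\mathbf 1_{\mathcal I}/|\mathcal I|)$. The two benchmarks are

$$
C_\alpha^2=F([n])=(1-\alpha)^2\|\mu\|^2,\qquad \mathrm{OPT}=\min_{|\mathcal I|=m}F(\mathcal I).
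$$

We call $F(\mathcal I)-\mathrm{OPT}$ the *excess error* of an $m$-element set $\mathcal I$.

GKHR starts from a maximizer of $\mu(\mathbf x_i)$. Given its first $p$ indices $\mathcal I_p$, it adds an index $i\notin\mathcal I_p$ that minimizes the score $\sum_{j\in\mathcal I_p}\mathbf K_{ij}-\alpha p\,\mu(\mathbf x_i)$.

## 4 Capped Kernel Herding

### 4.1 Relaxation of the Selection Problem

The convex hull of the vectors $\mathbf 1_{\mathcal I}/m$ with $|\mathcal I|=m$ is the capped simplex

$$
\mathcal W_m=\{\mathbf w:\ 0\le w_i\le 1/m,\ \mathbf 1^\top\mathbf w=1\}.
$$

It also contains $\mathbf 1/n$. Hence

$$
M^2:=\min_{\mathbf w\in\mathcal W_m}F(\mathbf w)\le\min\{\mathrm{OPT},C_\alpha^2\}.
$$

To pass from $\mathbf w\in\mathcal W_m$ to a subset, start from $\pi=m\mathbf w$. Let $\mathbf u\perp\mathbf 1$ be a unit vector supported on the fractional coordinates of $\pi$, and let $[-a,b]=\{s:\pi+s\mathbf u\in[0,1]^n\}$. A *rounding step along* $\mathbf u$ moves to $\pi+b\mathbf u$ with probability $a/(a+b)$, and to $\pi-a\mathbf u$ otherwise. The step has mean zero and makes at least one more coordinate integral. Since $\mathbf 1^\top\pi=m$, there is never exactly one fractional coordinate.

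### 4.2 Sampling Algorithm

> **Algorithm 1: Capped Kernel Herding**
>
> **Input:** access to $\mathbf K$; budget $m$; parameter $\alpha$; number of rounds $T\ge1$.
>
> 1. Set $f_0=0$ and $\mathbf w_0=0$.
> 2. For $t=1,\dots,T$, with $s_t=2/(t+1)$:
>    - Let $J_t$ index the $m$ smallest values $f_{t-1}(\mathbf x_i)$, breaking ties arbitrarily.
>    - Draw $i_t\in J_t$ and $j_t\in[n]$ uniformly and independently.
>    - Set $f_t=(1-s_t)f_{t-1}+s_t(\phi_{i_t}-\alpha\phi_{j_t})$ and $\mathbf w_t=(1-s_t)\mathbf w_{t-1}+s_t\mathbf 1_{J_t}/m$.
> 3. Set $\pi=m\mathbf w_T$. While two coordinates $i,j$ are fractional, make a rounding step along $(\mathbf e_i-\mathbf e_j)/\sqrt2$.
>
> **Output:** $\mathcal I=\{i:\pi_i=1\}$, a set of exactly $m$ indices.

**Computational complexity.** Only the $n$ values of $f_t$ are stored, and $J_t$ is found by linear-time selection. CKH therefore uses at most $2nT$ kernel evaluations, $O(nT)$ further operations and $O(n)$ memory. It never computes $\mu$.

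## 5 Theoretical Analysis

The criterion controls generalization through the Cauchy–Schwarz inequality. If the conditional expected loss $\ell_h(\mathbf x)$ of a predictor $h$ satisfies $\|\ell_h\|_{\mathcal H}\le K_c$, then its averages over $\mathcal I$ and over $[n]$ differ by at most $K_c(\sqrt{F(\mathcal I)}+C_\alpha)$. This is the mechanism behind [1, Theorem 5.4]. It remains to control $F(\mathcal I)$. All proofs are in the appendices.

### 5.1 Oracle Inequality for CKH

**Theorem 5.1.** *For every dataset and all $m,\alpha,T$, the output of CKH satisfies*

$$
\mathbb E F(\mathcal I)\le M^2+\kappa\Big(\frac1m-\frac1n+\frac{54}{T}\Big).\tag{2}
$$

*If CKH is run on $\mathbf K-\lambda\mathbf I$, where $0\le\lambda\le\lambda_{\min}(\mathbf K)$, its expected excess error for the original problem is at most $(\kappa-\lambda)(1/m-1/n+54/T)$.*

Since $F(\mathcal I)\ge M^2$, Markov's inequality gives a high-probability version. With probability at least $1-\delta$, the best of $\lceil\log_2(1/\delta)\rceil$ independent runs exceeds $M^2$ by at most twice the error term in (2). Comparing the runs costs $mn$ evaluations each.

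### 5.2 Lower Bounds

Consider randomized algorithms that see the data only through at most $nT$ adaptively chosen entries of $\mathbf K$, with no limit on running time. Let $\mathcal E(n,m,\alpha,T)$ be the infimum, over these algorithms, of the worst-case expected excess error. The worst case is over Gaussian Gram matrices of $n$ points in any dimension.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, for all $\alpha\in[0,1]$ and all integers $2\le m\le n/5$ and $1\le T\le n/8$,*

$$
c\Big(\frac1m+\min\Big\{(1-\alpha)^2,\frac1T\Big\}\Big)\le\mathcal E(n,m,\alpha,T)\le C\Big(\frac1m+\min\Big\{(1-\alpha)^2,\frac1T\Big\}\Big).
$$

The condition $m\le n/5$ is the low-budget setting of [1].

We next give the algorithm the points themselves and ask for the best constant. For fixed $m/n$, Theorem 5.1 gives expected excess error $(1+\varepsilon)(\kappa-\lambda)(1/m-1/n)$ after $O(m/\varepsilon)$ rounds. Let $\sigma_{\rm med}$ be the median pairwise distance, which is the bandwidth used in [1].

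**Theorem 5.3.** *Fix rationals $\rho,\varepsilon\in(0,1)$ and $\gamma>0$. Let $\alpha\in[0,1]$ be arbitrary, possibly depending on $m$. Consider rational datasets with $m=\rho n$ and the Gaussian kernel with $\sigma^2=\sigma_{\rm med}^2/\gamma$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees*

$$
\mathbb EF(\mathcal I)\le\mathrm{OPT}+(1-\varepsilon)\big(\kappa-\lambda_{\min}(\mathbf K)\big)\Big(\frac1m-\frac1n\Big).
$$

*If $\gamma\le\varepsilon$, the same holds with $\kappa$ in place of $\kappa-\lambda_{\min}(\mathbf K)$.*

Thus the factor $1/m-1/n$ in Theorem 5.1 cannot be replaced by $(1-\varepsilon)(1/m-1/n)$.

### 5.3 Sharp Finite-Sample Error Bound for GKHR

Write $H_m=\sum_{j\le m}1/j$ and $\log_+t=\log\max\{1,t\}$.

**Theorem 5.4.** *Let $\mathcal I_m$ be the output of GKHR.*

*(a) For every dataset and every positive $B\ge2\kappa$,*

$$
F(\mathcal I_m)\le C_\alpha^2+\frac Bm\min\Big\{H_m,\ 3+\log_+\frac{mC_\alpha^2}{B}\Big\}.
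$$

*(b) For all $m$ and $\alpha$, some dataset with the Gaussian kernel has*

$$
F(\mathcal I_m)\ge C_\alpha^2+\frac{3+\log_+(m(1-\alpha)^2)}{16m}.
$$

*(c) For $\alpha=3/4$, every even $m$ and $n=10m$, some dataset with the Gaussian kernel has $\mathrm{OPT}\le1/m$ and $F(\mathcal I_m)\ge(1-2/m)^2/576$.*

The proof of (1) uses $2K$ as a bound on the squared feature diameter $2\kappa$, which is valid for nonnegative kernels. With $B=2K$, part (a) implies (1) without any assumption on the iterates, because $H_m/m\le(2+\log m)/(m+1)$. For the Gaussian kernel, (a) and (b) match within a factor of 32. Part (c) shows that an oracle inequality requires a different algorithm.

## 6 Choice of Kernel and Hyperparameter Tuning

**Choice of kernel.** Our lower bounds use growing dimension. In fixed dimension, smoothness of the kernel can be exploited during rounding. The next result combines balanced rounding in the spirit of the cube method [20] with a Taylor expansion, a standard tool for kernel coresets [21].

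**Proposition 6.1.** *Let $k$ be Gaussian and let the data lie in a ball of radius $R$ in $\mathbb R^d$. In Step 3 of CKH, choose each admissible direction $\mathbf u$ to minimize $\mathbf u^\top\mathbf K\mathbf u$. Then, for every $\alpha$,*

$$
\mathbb EF(\mathcal I)\le M^2+\frac{2\exp(2\sqrt{2d}\,R/\sigma)}{m^2}+\frac{54\kappa}{T}.
$$

This variant needs at most $n$ eigenvector computations on submatrices of $\mathbf K$. With $T=m^2$ and fixed $d$ and $R/\sigma$, its excess error is $O(m^{-2})$.

**Tuning $\alpha$ and $T$.** In the range $\alpha\ge1-1/\sqrt m$ recommended in [1], Theorem 5.4 gives $F(\mathcal I_m)\le C_\alpha^2+6K/m$ for nonnegative kernels. In this range random sampling already has the minimax order, so worst-case gains lie in the constant. When diversity has more weight, so that $m(1-\alpha)^2\to\infty$, order $mn$ kernel evaluations are necessary and sufficient for excess error $O(1/m)$. One should then take $T$ proportional to $m$.

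## 7 Conclusion

We have replaced a conditional comparison with the full dataset by an unconditional comparison with the best subset. CKH, together with random sampling when $T<(1-\alpha)^{-2}$, attains the minimax trade-off between error and kernel evaluations. Its leading constant is optimal in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. For GKHR, the logarithm in (1) is necessary for fixed $\alpha<1$ and disappears when $1-\alpha=O(m^{-1/2})$.

## A Technical Lemmas

Throughout the appendices, $\beta=1-\alpha$. For $|\mathcal I|=m$ we write $\mathbf z=\mathbf 1_{\mathcal I}/m-\alpha\mathbf 1/n$. Then

$$
F(\mathcal I)=\mathbf z^\top\mathbf K\mathbf z,\qquad \mathbf 1^\top\mathbf z=\beta,\qquad \|\mathbf z\|^2=\frac1m-\frac{\alpha(2-\alpha)}n\le\frac1m.\tag{3}
$$

**Lemma A.1.** *The weights computed by CKH satisfy $\mathbf w_T\in\mathcal W_m$ and $\mathbb EF(\mathbf w_T)\le M^2+54\kappa/T$.*

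*Proof.* Since $s_1=1$, the vector $\mathbf w_T$ is a convex combination of the $\mathbf 1_{J_t}/m$. Let $\mathbf w^*$ minimize $F$ on $\mathcal W_m$, and put

$$
r^*=r(\mathbf w^*),\qquad y_t=\phi_{i_t}-\alpha\phi_{j_t},\qquad \bar y_t=r(\mathbf 1_{J_t}/m),\qquad h_t=\mathbb E\|f_t\|^2-M^2.
$$

The conditional mean of $y_t$ given the past is $\bar y_t$. The choice of $J_t$ minimizes $\langle f_{t-1},r(\mathbf w)\rangle$ over $\mathcal W_m$, so

$$
2\langle f_{t-1},\bar y_t-f_{t-1}\rangle\le2\langle f_{t-1},r^*-f_{t-1}\rangle\le M^2-\|f_{t-1}\|^2.
$$

Let $\mathcal C$ be the convex hull of the $\phi_i$. For $t\ge2$, both $y_t$ and $f_{t-1}$ lie in $\mathcal C-\alpha\mathcal C$, whose squared diameter is at most $8\kappa$. Expanding $\|f_t\|^2$ gives

$$
h_t\le(1-s_t)h_{t-1}+8\kappa s_t^2 .
$$

Inner products of elements of $\mathcal C$ lie in $[K-\kappa,K]$. Squared norms in $\mathcal C-\alpha\mathcal C$ therefore differ by at most $(1+\alpha)^2\kappa$, so $h_1\le4\kappa$. Multiplying the recursion by $t(t+1)$ and summing yields $h_T\le32\kappa/T$.

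We now pass from $f_T$ to $r(\mathbf w_T)$. Their difference is

$$
\xi=f_T-r(\mathbf w_T)=\sum_{t=1}^T\frac{2t}{T(T+1)}(y_t-\bar y_t).
$$

A randomly drawn feature has variance at most $\kappa$. The $y_t-\bar y_t$ are thus martingale differences with second moment at most $2\kappa$. Hence $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le8\kappa/(3T)$.

Put $a=2\,\mathbb E\langle r^*,r(\mathbf w_T)-r^*\rangle$. First-order optimality of $\mathbf w^*$ gives $a\ge0$, and $\mathbb E\xi=0$ gives $h_T=a+\mathbb E\|f_T-r^*\|^2$. Using $\|x-y\|^2\le\frac43\|x\|^2+4\|y\|^2$, we obtain

$$
\mathbb EF(\mathbf w_T)-M^2=a+\mathbb E\|f_T-r^*-\xi\|^2\le\tfrac43h_T+4\,\mathbb E\|\xi\|^2\le\frac{160\kappa}{3T}.\qquad\square
$$

**Lemma A.2.** *Put $V(\pi)=\sum_i\pi_i(1-\pi_i)$. Let $\Psi$ be concave and nondecreasing on $[0,\infty)$, with $\Psi(0)=0$ and right derivative $\Psi'$. Round $\pi=m\mathbf w$, where $\mathbf w\in\mathcal W_m$, using directions with $\mathbf u^\top\mathbf K\mathbf u\le\Psi'(V(\pi))$. The resulting set satisfies*

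$$
\mathbb EF(\mathcal I)\le F(\mathbf w)+\Psi(m-m^2/n)/m^2 .
$$

*Proof.* Condition on the current $\pi$ and write the step as $s\mathbf u$. Since $\mathbb Es=0$, the expected change of $m^2F(\pi/m)$ is $\mathbf u^\top\mathbf K\mathbf u\,\mathbb Es^2$, and that of $V$ is $-\mathbb Es^2$. By concavity, the expected change of $\Psi(V)$ is at most $-\Psi'(V)\,\mathbb Es^2$. Thus $m^2F(\pi/m)+\Psi(V(\pi))$ is a supermartingale. Initially $V\le m-m^2/n$ by Cauchy–Schwarz, and $V=0$ after at most $n$ steps. $\square$

**Lemma A.3.** *Let $a_1,\dots,a_n\in(0,1]$. Each of the following describes the off-diagonal entries of a Gaussian Gram matrix with $\sigma=1$:*

*(i) $a_ia_j$;*

*(ii) $a_ia_j$, halved on the edges of a given graph of maximum degree at most two, provided all $a_i\le1/2$;*

*(iii) $a_ia_j$, halved when $c(i)\ne c(j)$, for a given colouring $c$.*

*Proof.* For (i), take $\mathbf x_i=\sqrt{-\log a_i}\,\mathbf e_i$. For (iii), append $\sqrt{(\log2)/2}\,\mathbf e_{c(i)}$ in new coordinates. For (ii), consider the matrix with diagonal $-\log a_i$, entries $-(\log2)/2$ on edges, and zeros elsewhere. It is diagonally dominant, so it is the matrix of inner products of some points, and these points have the required kernel values. $\square$

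A *Label Cover* instance is a bipartite graph $(V,U,E)$ with a map $p_e:[q]\to[q]$ on each edge. A labelling $l$ satisfies $e=(v,u)$ if $p_e(l(v))=l(u)$. The *value* is the largest fraction of edges satisfied by one labelling.

**Lemma A.4** (PCP theorem and parallel repetition [22, 23]; see [24] for regularity). *For every $\delta>0$ there is $q$ such that it is NP-hard to distinguish value $1$ from value at most $\delta$, even when all vertices of $U$ have the same degree.*

Replacing every vertex of $U$ by the same number of copies preserves the value. We may therefore assume that $|V|\le\delta|U|$ and that $|U|$ exceeds any given constant.

**Lemma A.5.** *Fix a rational $\rho\in(0,1)$. From such an instance one can compute in polynomial time an integer $N\ge\max\{|U|,4\}$ and a rational symmetric $n\times n$ matrix $A$, with $n=N^7$ and $m=\rho n$ an integer, having the following properties. Write $G=A^2$ and*

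$$
Q(\mathcal I)=\frac{\mathbf 1_{\mathcal I}^\top G\mathbf 1_{\mathcal I}}{n\rho(1-\rho)}.
$$

*(i) $G\mathbf 1=0$, and every entry of $G-\mathbf I$ has absolute value at most $2N^{-4}$.*

*(ii) If the value is $1$, then $Q(\mathcal I)=0$ for some $\mathcal I$ of size $m$.*

*(iii) If the value is at most $\delta$, then $Q(\mathcal I)\ge1-8\delta$ for every $\mathcal I$ of size $m$.*

*Proof.* Write $\rho=a/b$ with positive integers $a,b$. For $c\in\mathbb R^q$ and $\omega\in[b]^q$, put

$$
\chi_c(\omega)=\sum_{j=1}^q c(j)\big(1\{\omega_j\le a\}-\rho\big).
$$

Under the uniform measure, $\chi_c$ has mean $0$ and mean square $\rho(1-\rho)\|c\|_2^2$. Also $\max\chi_c-\min\chi_c=\|c\|_1$.

Create one *cell* for each pair $(s,\omega)\in(V\cup U)\times[b]^q$. Let $N$ be the number of cells, and place $N^6$ indices in each cell. Let $\mathcal L\subset\mathbb R^n$ be the subspace of vectors that equal $\chi_{c_s}(\omega)$ on cell $(s,\omega)$, for coefficients $(c_s)$ satisfying

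$$
c_u(l)=\sum_{j:\,p_e(j)=l}c_v(j)\qquad\text{for all }e=(v,u)\in E,\ l\in[q].\tag{4}
$$

Note that $\mathcal L\perp\mathbf 1$. Let $P$ be the orthogonal projection onto the vectors that are constant on cells, and $P_0$ the one onto the smaller space $\mathcal L\oplus\mathbb R\mathbf 1$. Both are rational and computable in polynomial time. Define

$$
A=(\mathbf I-P)+N(P-P_0),\qquad\text{so that}\qquad G=(\mathbf I-P)+N^2(P-P_0).
$$

(i) Both projections fix $\mathbf 1$. The matrices $P$ and $P-P_0$ are positive semidefinite with diagonal entries at most $N^{-6}$, so all their entries are at most $N^{-6}$ in absolute value.

(ii) For a satisfying labelling $l$, the coefficients $c_s=\mathbf e_{l(s)}$ obey (4). Adding $\rho\mathbf 1$ to the corresponding element of $\mathcal L$ gives a $0/1$ vector with $m$ ones, which $G$ annihilates.

(iii) We may assume $\mathbf 1_{\mathcal I}^\top G\mathbf 1_{\mathcal I}\le n$, since otherwise $Q(\mathcal I)>1$. The vector $\mathbf d=(P-P_0)\mathbf 1_{\mathcal I}$ is constant on cells. Hence $N^2N^6\|\mathbf d\|_\infty^2\le N^7$, which gives $\|\mathbf d\|_\infty\le1/2$. So the entries of $P_0\mathbf 1_{\mathcal I}=P\mathbf 1_{\mathcal I}-\mathbf d$ lie in $[-1/2,3/2]$. Write $P_0\mathbf 1_{\mathcal I}=\rho\mathbf 1+\mathbf y$ with $\mathbf y\in\mathcal L$. The coefficients of $\mathbf y$ then satisfy $\|c_s\|_1\le2$ for all $s$.

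Label each $v\in V$ at random, giving label $j$ probability at least $|c_v(j)|/2$. Label each $u\in U$ by a maximizer of $|c_u(\cdot)|$. By (4), an edge $(v,u)$ is satisfied with probability at least $\|c_u\|_\infty/2\ge\|c_u\|_2^2/4$. Regularity gives $\sum_u\|c_u\|_2^2\le4\delta|U|$. Also $\sum_v\|c_v\|_2^2\le4|V|\le4\delta|U|$. Therefore $\|\mathbf y\|^2\le8\delta\,n\rho(1-\rho)$. Since $G\succeq\mathbf I-P_0$,

$$
\mathbf 1_{\mathcal I}^\top G\mathbf 1_{\mathcal I}\ge m-\rho^2n-\|\mathbf y\|^2\ge(1-8\delta)\,n\rho(1-\rho).\qquad\square
$$

## B Proof of Theorems

### Proof of Theorem 5.1

For $\mathbf u=(\mathbf e_i-\mathbf e_j)/\sqrt2$ we have $\mathbf u^\top\mathbf K\mathbf u=K-\mathbf K_{ij}\le\kappa$. Apply Lemma A.2 with $\Psi(V)=\kappa V$, conditionally on $\mathbf w_T$, and then Lemma A.1. This proves (2).

The matrix $\mathbf K-\lambda\mathbf I$ is positive semidefinite with constant diagonal, and its parameter is $\kappa-\lambda$. By (3), the shift changes $F$ by the same amount on all $m$-element sets, so it preserves excess errors. Applying (2) to the shifted matrix gives the second claim. $\square$

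### Proof of Theorem 5.2

**Upper bound.** Rounding $\mathbf w=\mathbf 1/n$ as in Step 3 needs no queries. By Lemma A.2 it gives $\mathbb EF\le\beta^2+1/m$. For $T\ge2$, CKH with $\lfloor T/2\rfloor\ge T/3$ rounds has expected excess error at most $1/m+162/T$. Use whichever bound is smaller.

For the lower bound we use two random instances. In both we may assume that only off-diagonal entries are queried.

**Step 1: hidden pairs.** Draw a uniformly random list of $\lfloor m/2\rfloor$ disjoint pairs in $[n]$. By Lemma A.3(ii), we may take $\mathbf K_{ij}=1/8$ on these pairs and $\mathbf K_{ij}=1/4$ for all other $i\ne j$. By (3),

$$
F(\mathcal I)=\text{const}-\frac14\sum_{\{i,j\}\text{ hidden}}z_iz_j .
$$

Put $\rho'=\alpha m/n\le1/5$. The product $m^2z_iz_j$ equals $(1-\rho')^2$ if $\{i,j\}\subset\mathcal I$, and is at most $\rho'^2$ otherwise. Some $m$-element set contains every hidden pair. Each pair not contained in $\mathcal I$ therefore adds at least $3/(20m^2)$ to the excess error.

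Fix the algorithm's random seed and all hidden pairs but one. The remaining pair is uniform among at least $\binom{n-m+2}2\ge8n^2/25$ possibilities. Run the algorithm on the matrix without this pair. The true run is identical unless the pair is one of the entries queried in that run. So the pair lies in the true output with probability at most

$$
\frac{nT+\binom m2}{8n^2/25}\le\frac{1/8+1/50}{8/25}<\frac12 .
$$

Since $\lfloor m/2\rfloor\ge m/3$, we obtain

$$
\mathcal E\ge\frac1{40m}.\tag{5}
$$

**Step 2: hidden clusters.** Put $L=1000T$. We claim that

$$
\mathcal E\ge\min\Big\{\frac{\beta^2}{64},\frac1{2048L}\Big\}-\frac{162}m.\tag{6}
$$

We may assume $\beta>0$ and $L\le m$, since otherwise the right side is negative.

Let $S=[\lfloor n/2\rfloor]$, $h=\beta/2$ and $p=5m/(2n)\le1/2$. Set $a_i=1-h$ on $S$ and $a_i=1$ elsewhere. Independently, each $i\in S$ is *isolated* with probability $p$, and otherwise receives a uniform colour in $[L]$. Isolated points and points outside $S$ each have a private colour. Use the kernel of Lemma A.3(iii):

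$$
\mathbf K_{ij}=\tfrac12a_ia_j\big(1+1\{c(i)=c(j)\}\big)+(1-a_i^2)1\{i=j\}.
$$

Write $\theta=|\mathcal I\cap S|/m$ and $Z_c=\sum_{i:c(i)=c}z_i$. With $d=h+\alpha h|S|/n\ge h$, we have $\sum_ia_iz_i=d+h(1-\theta)$. Hence

$$
F(\mathcal I)=\frac12\big(d+h(1-\theta)\big)^2+\frac{(1-h)^2}2\sum_{c\in[L]}Z_c^2+\zeta,\qquad 0\le\zeta\le\frac1m.\tag{7}
$$

Here $\zeta$ collects the private colours and the diagonal term, and is a combination of the $z_i^2$ with coefficients in $[0,1]$.

*The optimum.* Suppose that at least $m$ points are isolated. From each colour class $c\in[L]$, of size $n_c$, take $\lfloor\alpha mn_c/n\rfloor$ points, and complete the set with isolated points. Then $\theta=1$ and $|Z_c|\le1/m$, so $\mathrm{OPT}\le d^2/2+2/m$.

The number of isolated points has mean at least $5m/4-1/4\ge9m/8$ and variance at most $5m/4$. By Chebyshev's inequality it is below $m$ with probability at most $80/m$. Since $F\le2$ always,

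$$
\mathbb E\,\mathrm{OPT}\le d^2/2+162/m.\tag{8}
$$

*Isolated points are hard to find.* For $i\in S$, let $E_i$ be the event that $i$ is selected or occurs in at least $100T$ queries. At most $m+n/50$ of these events occur in any run.

Fix the seed and the colours of all other points, and suppose that $E_i$ occurs when $i$ is isolated. Consider the first $100T$ queries involving $i$, or all of them if there are fewer. At least $9L/10$ colours in $[L]$ differ from the colours of all partners of $i$ in these queries. Giving $i$ any such colour leaves those answers unchanged, so $E_i$ still occurs. Therefore $\Pr(E_i)\ge\frac9{10}\Pr(E_i\mid i\text{ isolated})$.

Let $\iota$ be the fraction of $\mathcal I$ that is isolated. Summing over $i\in S$,

$$
\mathbb E\iota\le\frac1m\sum_{i\in S}p\Pr(E_i\mid i\text{ isolated})\le\frac{10p}{9}\Big(1+\frac n{50m}\Big)=\frac{10p}9+\frac1{18}\le p+\frac18 .
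$$

*The algorithm's error.* Put $u=\mathbb E(1-\theta)$. Then

$$
\mathbb E\sum_{c\in[L]}Z_c=\mathbb E\theta-\mathbb E\iota-\alpha(1-p)\frac{|S|}n\ge\frac{1-p}2-\frac18-u\ge\frac18-u.
$$

By (7), Cauchy–Schwarz and Jensen's inequality,

$$
\mathbb EF(\mathcal I)-\frac{d^2}2\ge h^2u+\frac{\max\{1/8-u,0\}^2}{8L}.
$$

The right side is at least $\beta^2/64$ if $u\ge1/16$, and at least $1/(2048L)$ otherwise. With (8), this proves (6).

Finally, (5) gives $162/m\le6480\,\mathcal E$, so the minimum in (6) is at most $6481\,\mathcal E$. Together with (5), this proves the lower bound. $\square$

### Proof of Theorem 5.3

Apply Lemma A.5, with $\delta$ to be chosen below, and put $\eta=2N^{-4}$. Implied constants depend only on $\gamma$ and $\rho$. Compute rationals $t_i$ with $|G_{ii}+t_i^2-(1+\eta)|\le\eta^2$, and set

$$
\mathbf x_i=(A\mathbf e_i,\ t_i\mathbf e_i)\in\mathbb Q^{2n}.
$$

For $i\ne j$,

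$$
\|\mathbf x_i-\mathbf x_j\|^2=2(1+\eta)-2G_{ij}+O(\eta^2).
$$

Thus $\sigma_{\rm med}^2=2+O(\eta)$. Put $g=2/\sigma^2=\gamma+O(\eta)$ and $c=e^{-g(1+\eta)}=e^{-\gamma}+O(\eta)$. Off the diagonal, $\mathbf K_{ij}=c+cgG_{ij}+O(\eta^2)$. On the diagonal, $1=c+cgG_{ii}+d_\gamma+O(\eta)$, where $d_\gamma=1-(1+\gamma)e^{-\gamma}$. Since $n\eta^2=4/N$,

$$
\mathbf K=c\,\mathbf 1\mathbf 1^\top+cg\,G+d_\gamma\mathbf I+\mathbf E,\qquad\|\mathbf E\|_{\rm op}=O(1/N).\tag{9}
$$

In particular,

$$
\kappa=1-e^{-\gamma}+O(1/N),\qquad\kappa-\lambda_{\min}(\mathbf K)\le\gamma e^{-\gamma}+O(1/N).
$$

Let $\tau=1/m-1/n=n\rho(1-\rho)/m^2$. If $\gamma\le\varepsilon$, then $(1-\varepsilon)(e^\gamma-1)/\gamma<(1-\gamma)e^\gamma\le1$. Hence, for large $N$, either guarantee in the theorem would give expected excess error at most $(1-\varepsilon')\gamma e^{-\gamma}\tau$, where $\varepsilon'\in(0,1)$ is a rational depending only on $\varepsilon$ and $\gamma$. Choose $\delta=\varepsilon'/32$.

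By (3), (9) and $G\mathbf 1=0$, uniformly in $\alpha$ and $\mathcal I$,

$$
F(\mathcal I)=\text{const}+cg\,\tau\,Q(\mathcal I)+O(\tau/N),
$$

where the constant does not depend on $\mathcal I$. If the instance has value $1$, some set has $Q=0$. The algorithm's output then satisfies $\mathbb EQ(\mathcal I)\le1-\varepsilon'/2$ for large $N$. As $Q\ge0$, Markov's inequality gives $Q(\mathcal I)<1-\varepsilon'/4$ with probability at least $\varepsilon'/4$.

If the value is at most $\delta$, this event is impossible by Lemma A.5(iii). Since $Q$ can be computed exactly, Lemma A.4 yields $\mathrm{NP}=\mathrm{RP}$. $\square$

### Proof of Theorem 5.4

**(a)** Let $i_p$ be the $p$-th selected index. Put $v_p=\phi_{i_p}-\mu$, $\bar v_p=\frac1p\sum_{j\le p}v_j$ and $b=\beta\mu$, so that $F(\mathcal I_p)=\|b+\bar v_p\|^2$. Define $E_p=p\|\bar v_p\|^2$ and $g_p=p(F(\mathcal I_p)-C_\alpha^2)$. Then

$$
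g_p=E_p+2p\langle b,\bar v_p\rangle\le E_p+2C_\alpha\sqrt{pE_p}.\tag{10}
$$

From $\|\mu+v_1\|^2=K$ we get $g_1=\alpha\|v_1\|^2+\beta(K-\|\mu\|^2)\le B$.

GKHR minimizes $\langle b+\bar v_p,\phi_i-\mu\rangle$ over the unselected indices. The average of $\phi_i-\mu$ over those indices is $-p\bar v_p/(n-p)$. With $\Delta=v_{p+1}-\bar v_p$, it follows that

$$
2\langle b+\bar v_p,\Delta\rangle\le-\frac{2n}{n-p}\langle b+\bar v_p,\bar v_p\rangle=-\frac n{n-p}\cdot\frac{g_p+E_p}p .
$$

Since $\bar v_{p+1}=\bar v_p+\Delta/(p+1)$, expanding the square gives

$$
g_{p+1}\le\Big(1-\frac1{n-p}\Big)g_p+\frac{\|\Delta\|^2}{p+1}-\frac{E_p}p .
$$

Expanding $E_{p+1}$ and $\|v_{p+1}\|^2$ in the same way shows that

$$
\frac{\|\Delta\|^2}{p+1}-\frac{E_p}p=\frac{\|v_{p+1}\|^2-E_{p+1}}p.
$$

Both $\|\Delta\|^2$ and $\|v_{p+1}\|^2$ are at most $B$. Therefore

$$
g_{p+1}\le\max\{g_p,0\}+\min\Big\{\frac B{p+1},\ \frac{B-E_{p+1}}p\Big\}.\tag{11}
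$$

The first option in the minimum gives $g_m\le BH_m$.

For the other bound, put $s=C_\alpha^2/B$. Let $\psi(t)=1+2\sqrt t$ on $[0,1]$ and $\psi(t)=3+\log t$ on $[1,\infty)$. This function is increasing and concave. We prove $g_p\le B\psi(ps)$ by induction. The case $p=1$ holds because $g_1\le B$. There are three cases for the step.

- If $(p+1)s\le1$ and $E_{p+1}\le B$, apply (10).
- If $(p+1)s\le1$ and $E_{p+1}>B$, then (11) gives $g_{p+1}\le\max\{g_p,0\}$.
- If $(p+1)s>1$, concavity gives $\psi((p+1)s)-\psi(ps)\ge s\psi'((p+1)s)=1/(p+1)$, and we apply (11).

Since $\psi(t)\le3+\log_+t$, part (a) follows.

**(b)** Fix $m$ and let $n\to\infty$. Put $a_i=1/4+\delta_i$, where $\delta_i=1/(8(\beta i+\sqrt i))$ for $i\le m$ and $\delta_i=0$ otherwise. Apply Lemma A.3(ii) to the path $1,2,\dots,m$. Uniformly in $i$, we have $\mu(\mathbf x_i)=a_i/4+o(1)$. Hence $C_\alpha^2\to\beta^2/16$, and GKHR starts at index $1$ for large $n$.

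Define

$$
t_p=\frac{\beta p}4+\sum_{j\le p}\delta_j,\qquad\text{so that}\qquad 0<t_p\le\frac{\beta p+\sqrt p}4.
$$

If $\mathcal I_p=[p]$ with $p<m$, the score of an index $i>p$ is

$$
a_it_p-\tfrac12a_pa_{p+1}1\{i=p+1\}+o(1).
$$

Since $\delta_{p+1}t_p<1/32<a_pa_{p+1}/2$, the limiting score of $p+1$ is below $t_p/4$. All other limiting scores are at least $t_p/4$. Thus $\mathcal I_m=[m]$ for large $n$. Using $a_j\le3/8$,

$$
\lim_{n\to\infty}m^2F(\mathcal I_m)=t_m^2+\sum_{j\le m}(1-a_j^2)-\sum_{j<m}a_ja_{j+1}\ge t_m^2+\frac m2 .
$$

Expanding $t_m^2$ and comparing the sum with an integral,

$$
\lim_{n\to\infty}m\big(F(\mathcal I_m)-C_\alpha^2\big)\ge\frac12+\frac\beta2\sum_{j\le m}\delta_j\ge\frac12+\frac18\log\frac{1+\beta\sqrt m}{1+\beta}>\frac{3+\log_+(m\beta^2)}{16}.
$$

Any sufficiently large $n$ proves (b).

**(c)** Let $m=2\ell$. Apply Lemma A.3(i) with $\ell$ *low* points ($a_i=1/4$), $\ell$ *high* points ($a_i=3/4$), and $a_i=1/2$ for all the others. Put $t(\mathcal I)=\sum_{i\in\mathcal I}(a_i-3/8)$. By (3),

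$$
0\le F(\mathcal I)-(t(\mathcal I)/m)^2\le1/m.
$$

The low points together with $\ell$ points having $a_i=1/2$ give $t=0$. So $\mathrm{OPT}\le1/m$.

Since $\mu(\mathbf x_i)=a_i/2+(1-a_i^2)/n$, GKHR starts at a high point. Write $t_p=t(\mathcal I_p)\in\frac18\mathbb Z$. Up to a term independent of $i$, the score of an unselected point is $a_it_p+\alpha pa_i^2/n$. For $a\in[1/4,3/4]$ and $1\le p\le m$, we have $0<2\alpha pa/n\le9/80<1/8$. Hence GKHR takes the smallest available $a_i$ when $t_p\ge0$, and the largest when $t_p<0$.

Until the low points run out, it therefore selects only low and high points, and $-1/8\le t_p\le3/8$. A high point is always available when needed, because $t_p<0$ implies that fewer than $\ell/3$ have been used. When the last low point is taken, the number $h$ of selected high points satisfies $-1\le3h-\ell\le2$. This happens by step $\ell+h\le m$. The final set thus contains all $\ell$ low points and at least $h$ high points, so

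$$
t_m\ge\frac{m-2\ell+2h}8\ge\frac{\ell-1}{12}=\frac{m-2}{24}.\qquad\square
$$

### Proof of Proposition 6.1

Centre the ball at the origin. Let $Z$ be Poisson with mean $\nu=2R^2/\sigma^2$, and put $Y=\binom{d+Z}d+1$. We claim that when $N\ge2$ coordinates are fractional, some admissible direction has $\mathbf u^\top\mathbf K\mathbf u\le2\Pr(2Y>N)$. For $N<4$ this follows from $Y\ge2$ and $\kappa\le1$.

For $N\ge4$, let $\ell$ be the largest integer with $2(\binom{d+\ell}d+1)\le N$, and expand

$$
k(\mathbf x,\mathbf y)=e^{-(\|\mathbf x\|^2+\|\mathbf y\|^2)/\sigma^2}\sum_{j\ge0}\frac{(2\langle\mathbf x,\mathbf y\rangle/\sigma^2)^j}{j!}.
$$

The terms with $j\le\ell$ form a kernel of rank at most $\binom{d+\ell}d$. The remainder is positive semidefinite, with diagonal at most $\Pr(Z>\ell)=\Pr(2Y>N)$. Restrict both matrices to the fractional coordinates. The vectors orthogonal to $\mathbf 1$ and annihilated by the first matrix form a space of dimension at least $N/2$. On this space the remainder has trace at most $N\Pr(2Y>N)$, which proves the claim.

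Let $\Psi(V)=\mathbb E\min\{2V,Y\}$, so that $\Psi'(V)=2\Pr(Y>2V)$. Since $V(\pi)\le N/4$, Lemma A.2 applies. By Vandermonde's identity,

$$
\Psi\le\mathbb EY=1+\sum_j\binom dj\frac{\nu^j}{j!}\le1+\sum_j\frac{(d\nu)^j}{(j!)^2}\le2e^{2\sqrt{d\nu}}.
$$

Combining this with Lemma A.1 completes the proof. $\square$

## C Limitation

The lower bounds are worst-case statements in growing dimension, and Theorem 5.2 applies only to algorithms that access the data through kernel values. CKH is randomized and needs the budget $m$ in advance, whereas GKHR is deterministic and produces nested subsets. The results concern the selection criterion. We ran no experiments and make no claim about downstream classification accuracy.
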